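# A short proof of the oracle properties of adaptive Lasso in the Heckman selection model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Heckman model corrects a regression for outcomes that are missing not at random. Ogundimu (2021) selected variables in both of its equations by adaptive Lasso, and showed that the suitably tuned estimator is root-$n$ consistent and has the oracle properties. Results of this kind are usually proved in stages, with separate arguments for the rate, the zeros and the limiting distribution. We obtain all three from one linear equation. Squaring the equation bounds the estimation error and the score of the irrelevant coefficients together, which gives the rate and the zeros. Its leading rows then give the limiting distribution. The setting is that of the original theorems: independent and identically distributed observations, a fixed number of covariates, a correctly specified and identifiable model, a compact parameter space, a dominated log-likelihood and nonsingular information. We make explicit the requirement that the true parameter is interior. The proof covers the global maximizer and every consistent local maximizer of the penalized likelihood.

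**Keywords** Adaptive Lasso · First-order conditions · Non-random selection · Oracle property · Penalized likelihood

## 1 Introduction

In many studies, whether an outcome is recorded depends on unmeasured factors that also affect its value. Wages, for instance, are seen only for those who choose to work. Heckman (1976, 1979) handled this by pairing the outcome regression with a probit equation for selection. The analyst must then choose covariates for two equations. Ogundimu (2021) proposed to make both choices with the adaptive Lasso of Zou (2006). The main theoretical result of that paper is that the estimator discards the irrelevant covariates and estimates the remaining parameters as precisely, in the limit, as if the right model had been given.

Ogundimu (2021) follows the method of Fan and Li (2001), which Zhang and Lu (2007) had used for adaptive Lasso in the Cox model. The method has three stages. An expansion of the objective, uniform over a sphere with radius of order $n^{-1/2}$, traps a local maximizer. A second expansion, uniform over the enclosed ball, fixes the signs of partial derivatives and yields sparsity. A third expansion, in the selected model, yields normality.

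Other routes are known. Zou (2006) found the limit of a rescaled convex objective, applied the epi-convergence theory used by Knight and Fu (2000), and then obtained the zeros from the first-order conditions. The Heckman log-likelihood is not concave in general, so this route needs a further localization. Wang and Leng (2007) replaced the likelihood by a quadratic, which changes the estimator. Wainwright (2009) and Bradic et al. (2011) solved an auxiliary problem on the true support and checked that its solution also solves the full problem.

The most economical argument known to us, and the closest to ours, can be found for linear regression in Amann and Schneider (2018, Proposition 3 and Theorem 6). They derive the rate by comparing two values of the objective, and insert that rate into the first-order conditions to obtain sparsity. Recent treatments keep this order of work (Ghosh et al. (2026), Goswami and Mondal (2026)).

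We show that a separate argument for the rate is unnecessary. The linearized score can be arranged as
$$H\mathbf u+\mathbf b=O_p(1),$$
where $\mathbf u$ is the scaled estimation error, $\mathbf b$ is the scaled score of the irrelevant coefficients at the estimate, and $H$ converges to the information matrix. The penalty pulls those coefficients towards their true value, zero, so $\mathbf u^T\mathbf b\ge0$. The two terms on the left therefore cannot cancel, and each is bounded in probability. The bound on $\mathbf u$ is root-$n$ consistency. The bound on $\mathbf b$ gives sparsity, because an irrelevant coefficient can stay in the model only if its score matches a diverging penalty slope.

The inequality behind this step is classical. It is the one that makes a proximal map firmly nonexpansive (Minty (1962), Moreau (1965)). Quaini and Trojani (2022) have treated penalized estimators as proximal maps of an initial estimator and related the oracle property to subgradients of the penalty. The final comparison of a bounded score with a diverging slope is that of Zou (2006). Our contribution is to apply the inequality directly to the score equation of the non-concave likelihood, so that the usual stages become one computation.

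Sections 2 and 3 define the model and the estimator. Section 4 states the theorems and compares the proof with earlier ones, and Sect. 5 discusses its scope. The Appendix contains the proof, followed by a derivation of the standard likelihood facts that it uses.

## 2 Sample selection model

The latent outcome and selection variables are
$$Y_i^*=\boldsymbol\beta^T\mathbf x_i+\sigma\varepsilon_{1i},\qquad S_i^*=\boldsymbol\gamma^T\mathbf w_i+\varepsilon_{2i},\qquad i=1,\dots,n,$$
where $\mathbf x_i=(1,x_{i1},\dots,x_{ip})^T$ and $\mathbf w_i=(1,w_{i1},\dots,w_{iq})^T$ may share components. Given the covariates, the errors are bivariate normal with zero means, unit variances and correlation $\rho$. We observe the covariates, the indicator $S_i$ of $S_i^*>0$, and $y_i=S_iY_i^*$. The observations are i.i.d., and $p$ and $q$ are fixed.

Let $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\gamma,\sigma,\rho)$, with $\sigma>0$ and $|\rho|<1$. For a single observation put
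$$e=\frac{S(y-\boldsymbol\beta^T\mathbf x)}{\sigma},\qquad t=S\,\frac{\boldsymbol\gamma^T\mathbf w+\rho e}{\sqrt{1-\rho^2}}-(1-S)\boldsymbol\gamma^T\mathbf w .$$
With $\phi$ and $\Phi$ the standard normal density and distribution function, the mixed density $f$ of $(y,S)$ given the covariates satisfies
$$\ln f(\boldsymbol\theta)=-S\ln(\sigma\sqrt{2\pi})-\tfrac12e^2+\ln\Phi(t).\tag{1}$$
The log-likelihood $l(\boldsymbol\theta)$ is the sum of (1) over the sample. One dot over a function denotes its gradient in $\boldsymbol\theta$, and two dots denote its Hessian.

## 3 Penalized sample selection model

Let $\tilde{\boldsymbol\theta}$ be the maximum likelihood estimator (MLE) over the parameter space $\Theta$. Each of the $s=p+q$ slopes receives the weight $\tau_d=1/|\tilde\theta_d|$. The two intercepts, $\sigma$ and $\rho$ receive $\tau_d=0$. The adaptive Lasso criterion is
$$Q_n(\boldsymbol\theta)=l(\boldsymbol\theta)-n\lambda_n\sum_d\tau_d|\theta_d|,\tag{2}$$
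where $\lambda_n\ge0$ may depend on the data.

We set $1/0=\infty$ and $0\cdot\infty=0$, and count a point as a local maximizer only if $Q_n$ is finite there. Since $Q_n$ is upper semicontinuous and finite at $\tilde{\boldsymbol\theta}$, it attains a finite maximum when $\Theta$ is compact. Maximizers are understood to be chosen measurably.

## 4 Asymptotic results

### 4.1 Asymptotic properties

Order the coordinates so that the true value is $\boldsymbol\theta_0=(\boldsymbol\theta_{10}^T,\boldsymbol\theta_{20}^T)^T$, where $\boldsymbol\theta_{20}=\mathbf 0$ collects the zero slopes. The $r$ coordinates of $\boldsymbol\theta_{10}$ are the nonzero slopes and the four unpenalized parameters. If those four are treated as known, they can be deleted without affecting the proof. Other vectors and matrices are partitioned in the same way.

Let $I(\boldsymbol\theta_0)$ be minus the expected Hessian of $\ln f$ at $\boldsymbol\theta_0$, and let $I_1(\boldsymbol\theta_{10})$ be its leading $r\times r$ block. We work under the conditions of Ogundimu (2021), in the following form.

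- **C1.** For each $\boldsymbol\theta\ne\boldsymbol\theta_0$ in $\Theta$, $f(\boldsymbol\theta)\ne f(\boldsymbol\theta_0)$ with positive probability.
- **C2.** $\Theta$ is a compact subset of $\{\sigma>0,\ |\rho|<1\}$ with $\boldsymbol\theta_0$ in its interior.
- **C3.** $E[\sup_{\boldsymbol\theta\in\Theta}|\ln f(\boldsymbol\theta)|]<\infty$.
- **C4.** $I(\boldsymbol\theta_0)$ is finite and positive definite.

The original C2 leaves interiority implicit. It cannot be dropped: if $\Theta$ confined a coordinate of $\boldsymbol\theta_1$ to one side of its true value, no estimator in $\Theta$ could have a nondegenerate centred normal limit.

The conditions imply three familiar facts about the unpenalized likelihood, which are proved in Appendix A.2.

- **L1.** If $\boldsymbol\theta_n\in\Theta$ and $l(\boldsymbol\theta_n)\ge l(\boldsymbol\theta_0)-o_p(n)$, then $\boldsymbol\theta_n\xrightarrow{p}\boldsymbol\theta_0$.
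- **L2.** $\mathbf Z=n^{-1/2}\dot l(\boldsymbol\theta_0)\xrightarrow{d}N(\mathbf 0,I(\boldsymbol\theta_0))$.
- **L3.** If $\boldsymbol\theta_n\xrightarrow{p}\boldsymbol\theta_0$, there are symmetric matrices $H\xrightarrow{p}I(\boldsymbol\theta_0)$ such that $n^{-1/2}\dot l(\boldsymbol\theta_n)=\mathbf Z-H\sqrt n(\boldsymbol\theta_n-\boldsymbol\theta_0)$ with probability tending to one.

Call $\hat{\boldsymbol\theta}$ a *consistent local maximizer* if $\hat{\boldsymbol\theta}\xrightarrow{p}\boldsymbol\theta_0$ and, with probability tending to one, $\hat{\boldsymbol\theta}$ is a local maximizer of (2). No rate is presupposed.

**Theorem 1 (Consistency).** *Assume C1–C4 and $\sqrt n\lambda_n=O_p(1)$. Any maximizer of $Q_n$ over $\Theta$ is a consistent local maximizer, and every consistent local maximizer satisfies $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|=O_p(n^{-1/2})$.*

**Theorem 2 (Oracle properties).** *Assume C1–C4, and let $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$, in probability if $\lambda_n$ is random. Every consistent local maximizer satisfies*

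(i) *Sparsity: $P(\hat{\boldsymbol\theta}_2=\mathbf 0)\to1$;*

(ii) *Asymptotic normality: $\sqrt n(\hat{\boldsymbol\theta}_1-\boldsymbol\theta_{10})\xrightarrow{d}N(\mathbf 0,I_1^{-1}(\boldsymbol\theta_{10}))$.*

These statements contain Theorems 1 and 2 of Ogundimu (2021), which assert the conclusions for some local maximizer under the same conditions on $\lambda_n$. Consistency keeps the estimates of the nonzero slopes away from zero, so under the assumptions of Theorem 2 exactly the relevant covariates are selected with probability tending to one. The two theorems are proved together in Appendix A.1.

### 4.2 Comparison with earlier proofs

Facts L1–L3 do not involve the penalty. They are the ingredients of the textbook proof that the MLE is asymptotically normal. The earlier methods, when applied to (2), need them or their equivalents as well, to control the weights and the Taylor remainders. The difference lies in the further work.

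| Method | Rate | Sparsity | Normality |
|---|---|---|---|
| Fan and Li (2001) | Expansion of the objective, uniform on a sphere | Expansion of the score, uniform on a ball | Expansion in the selected model |
| Zou (2006) | Epi-convergence of a convex objective | Expansion of the score, using the rate | From the same limit objective |
| Comparison of objective values | Expansion of the objective and a quadratic inequality | Expansion of the score, using the rate | Leading rows of the score equation |
| This paper | Square of equation (4) | The same square | Leading rows of (4) |

The present proof never expands the objective, and it linearizes the score only at the estimator. It uses no concavity, limit process or auxiliary restricted estimator. The root-$n$ rate of the MLE is not a separate input either, since it is the case $\lambda_n=0$ of Theorem 1.

## 5 Concluding remarks

The oracle properties of (2) follow from the sign of one inner product. The form of the Heckman likelihood enters only through L1–L3, so the argument applies to other smooth likelihoods of fixed dimension for which these facts hold with positive definite information at an interior true value.

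For the Heckman model, Appendix A.2 shows that C2 and C3 already supply the domination of the Hessian needed for L3. We therefore add no moment condition on the covariates and no third-derivative condition of the kind in Fan and Li (2001). For comparison, Bastos et al. (2020) obtain the limit theory of the unpenalized MLE by assuming an integrable envelope for the conditional information matrix.

Like the original theorems, ours concern a fixed $\boldsymbol\theta_0$ and are not uniform over the parameter space (see Pötscher and Schneider (2009)). They do not address the penalized two-step estimator, or whether a particular rule for choosing $\lambda_n$, such as BIC, meets the rate conditions.

## Appendix

### A.1 Proof of Theorems 1 and 2

Let $\sqrt n\lambda_n=O_p(1)$, as holds in both theorems. The MLE is consistent by L1, so $\tau_d=O_p(1)$ for $d\le r$. A maximizer of $Q_n$ over $\Theta$ therefore satisfies
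$$l(\hat{\boldsymbol\theta})\ge Q_n(\hat{\boldsymbol\theta})\ge Q_n(\boldsymbol\theta_0)=l(\boldsymbol\theta_0)-O_p(\sqrt n),$$
and by L1 it is a consistent local maximizer.

Now let $\hat{\boldsymbol\theta}$ be any consistent local maximizer, and take $H$ from L3. We argue on the event, of probability tending to one, that $\hat{\boldsymbol\theta}$ is an interior local maximizer, the identity in L3 holds and $H$ is positive definite. Write
$$\mathbf u=\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0),\qquad n^{-1/2}\dot l(\hat{\boldsymbol\theta})=\mathbf a+\mathbf b,$$
where $\mathbf a$ is supported on the first $r$ coordinates and $\mathbf b$ on the others. The one-sided derivatives of $Q_n$ at $\hat{\boldsymbol\theta}$, in both directions along each axis, are nonpositive. Hence
$$|a_d|\le\sqrt n\lambda_n\tau_d\quad(d\le r),\qquad b_d=\sqrt n\lambda_n\tau_d\operatorname{sgn}(\hat\theta_d)\quad(d>r,\ \hat\theta_d\ne0).\tag{3}$$
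The first relation gives $\mathbf a=O_p(1)$. The second gives $\mathbf u^T\mathbf b\ge0$, because $u_d=\sqrt n\hat\theta_d$ for $d>r$. By L3,
$$H\mathbf u+\mathbf b=\mathbf Z-\mathbf a.\tag{4}$$
Apply the quadratic form $\mathbf v\mapsto\mathbf v^TH^{-1}\mathbf v$ to both sides:
$$\mathbf u^TH\mathbf u+2\,\mathbf u^T\mathbf b+\mathbf b^TH^{-1}\mathbf b=(\mathbf Z-\mathbf a)^TH^{-1}(\mathbf Z-\mathbf a)=O_p(1).$$
All three terms on the left are nonnegative, and $H$ has a positive definite limit. Thus
$$\mathbf u=O_p(1)\quad\text{and}\quad\mathbf b=O_p(1).$$
This proves Theorem 1. Its case $\lambda_n=0$ shows that $\tilde{\mathbf u}=\sqrt n(\tilde{\boldsymbol\theta}-\boldsymbol\theta_0)=O_p(1)$.

Assume now the conditions of Theorem 2. If $\hat\theta_d\ne0$ for some $d>r$, then (3) gives
$$n\lambda_n=|b_d|\,\sqrt n|\tilde\theta_d|\le\|\mathbf b\|\,\|\tilde{\mathbf u}\|.$$
The left side diverges and the right side is $O_p(1)$, so this event has probability tending to zero. This proves (i).

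When $\hat{\boldsymbol\theta}_2=\mathbf 0$, the first $r$ rows of (4) read $H_{11}\mathbf u_1=\mathbf Z_1-\mathbf a_1$. Here $H_{11}\xrightarrow{p}I_1(\boldsymbol\theta_{10})$, $\mathbf Z_1\xrightarrow{d}N(\mathbf 0,I_1(\boldsymbol\theta_{10}))$, and $\mathbf a_1\xrightarrow{p}\mathbf 0$ by (3). Slutsky's theorem gives (ii). $\square$

### A.2 The unpenalized likelihood: proof of L1–L3

We use the uniform law of large numbers (Newey and McFadden (1994), Lemma 2.4). Suppose that $g(\boldsymbol\theta)$ is a measurable function of one observation, continuous in $\boldsymbol\theta$ on a compact set, with $E\sup\|g\|<\infty$. Then $Eg$ is continuous on that set, and the i.i.d. sample mean of $g$ converges to it uniformly in probability.

*Proof of L1.* This is the argument of Wald (1949). By C2, C3 and the uniform law, $l/n$ converges uniformly on $\Theta$ to the continuous function $M=E\ln f$. Hence $M(\boldsymbol\theta_n)\ge M(\boldsymbol\theta_0)-o_p(1)$. By C1 and the strict Jensen inequality, $\boldsymbol\theta_0$ is the only maximizer of $M$. Compactness gives $\boldsymbol\theta_n\xrightarrow{p}\boldsymbol\theta_0$. $\square$

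*Proof of L2.* For fixed covariates, $f$ and its first two derivatives in $\boldsymbol\theta$ are bounded on $\Theta$ by $c\exp(-y^2/c)$ for some $c>0$. We may therefore differentiate $\int f=1$ twice under the integral. It follows that, given the covariates, the score at $\boldsymbol\theta_0$ has mean zero and covariance equal to minus the expected Hessian. Its unconditional covariance is then $I(\boldsymbol\theta_0)$, which is finite by C4, and the central limit theorem applies. $\square$

*Proof of L3.* Choose $\epsilon>0$ so that $\Theta$ contains the closed ball of radius $2\epsilon$ about $\boldsymbol\theta_0$, and let $B$ be the concentric closed ball of radius $\epsilon$. When $\boldsymbol\theta_n\in B$, the identity in L3 holds with
$$H=-\frac1n\int_0^1\ddot l\{\boldsymbol\theta_0+v(\boldsymbol\theta_n-\boldsymbol\theta_0)\}\,dv.$$
The uniform law gives $H\xrightarrow{p}I(\boldsymbol\theta_0)$, provided that the Hessian of (1) has an integrable bound on $B$. We construct such a bound. Below, $K$ denotes nonrandom constants and $t_\pm=\max(\pm t,0)$.

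Put $R=1+\sup_\Theta(|e|+t_-)$. Since $\ln\Phi(t)\le-t_-^2/2$, equation (1) gives $e^2+t_-^2\le2|\ln f|+K$. Thus $ER^2<\infty$ by C3.

Fix $\boldsymbol\theta\in B$. Moving $\boldsymbol\beta$ a distance $\epsilon$ along $\mathbf x$ changes $e$ by $\epsilon S\|\mathbf x\|/\sigma$ in absolute value, and both values of $e$ lie in $[-R,R]$. So $S\|\mathbf x\|\le KR$, and then $S|y|=|\sigma e+S\boldsymbol\beta^T\mathbf x|\le KR$. Moving $\boldsymbol\gamma$ a distance $\epsilon$ along one of $\pm\mathbf w$ lowers $t$ by at least $\epsilon\|\mathbf w\|$, to a value that is still at least $-R$. So $\|\mathbf w\|\le K(R+t_+)$.

For each value of $S$, $e$ is linear in $(S\mathbf x,Sy)$ and $t$ is linear in $(S\mathbf x,Sy,\mathbf w)$, with coefficients that are smooth in $\boldsymbol\theta$. Therefore
$$\|\dot e\|+\|\ddot e\|\le KR,\qquad\|\dot t\|+\|\ddot t\|\le K(R+t_+).$$

The inverse Mills ratio $\Lambda=\phi/\Phi$ satisfies $-1<\Lambda'<0$ on the real line (Sampford (1953)), so $\Lambda(t)\le\Lambda(0)+t_-\le R$. For $t\ge0$ we have $\Lambda(t)\le2\phi(t)$ and $|\Lambda'(t)|=\Lambda(t)\{t+\Lambda(t)\}$, so $t_+\Lambda(t)$ and $t_+^2|\Lambda'(t)|$ are bounded. The norm of the Hessian of (1) is thus at most
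$$K+\|\dot e\|^2+|e|\,\|\ddot e\|+|\Lambda'(t)|\,\|\dot t\|^2+\Lambda(t)\|\ddot t\|\le KR^2,$$
which is integrable. $\square$

## References

- Amann N, Schneider U (2018) Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665
- Bastos FS, Barreto-Souza W, Genton MG (2020) A generalized Heckman model with varying sample selection bias and dispersion parameters. arXiv:2012.01807
- Bradic J, Fan J, Wang W (2011) Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J R Stat Soc B* 73:325–349
- Fan J, Li R (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J Am Stat Assoc* 96:1348–1360
- Ghosh S, Gupta S, Ghosh S (2026) L-PASSO: adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092
- Goswami U, Mondal S (2026) Adaptive LASSO penalized minimum density power divergence estimation through least squares approximation in panel data models. arXiv:2609.34266
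- Heckman J (1976) The common structure of statistical models of truncation, sample selection and limited dependent variables and a simple estimator for such models. *Ann Econ Soc Meas* 5:475–492
- Heckman J (1979) Sample selection bias as a specification error. *Econometrica* 47:153–161
- Knight K, Fu W (2000) Asymptotics for lasso-type estimators. *Ann Stat* 28:1356–1378
- Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math J* 29:341–346
- Moreau JJ (1965) Proximité et dualité dans un espace hilbertien. *Bull Soc Math France* 93:273–299
- Newey WK, McFadden D (1994) Large sample estimation and hypothesis testing. In: *Handbook of econometrics*, vol 4. Elsevier, Amsterdam, pp 2111–2245
- Ogundimu EO (2021) Regularization and variable selection in Heckman selection model. *Stat Pap*. https://doi.org/10.1007/s00362-021-01246-z
- Pötscher BM, Schneider U (2009) On the distribution of the adaptive LASSO estimator. *J Stat Plan Inference* 139:2775–2790
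- Quaini A, Trojani F (2022) Proximal estimation and inference. arXiv:2205.13469
- Sampford MR (1953) Some inequalities on Mill's ratio and related functions. *Ann Math Stat* 24:130–132
- Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans Inf Theory* 55:2183–2202
- Wald A (1949) Note on the consistency of the maximum likelihood estimate. *Ann Math Stat* 20:595–601
- Wang H, Leng C (2007) Unified LASSO estimation by least squares approximation. *J Am Stat Assoc* 102:1039–1048
- Zhang HH, Lu W (2007) Adaptive Lasso for Cox's proportional hazards model. *Biometrika* 94:691–703
- Zou H (2006) The adaptive lasso and its oracle properties. *J Am Stat Assoc* 101:1418–1429
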